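\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\hd{\widehat{\delta}}
\def\bz{\beta^{(0)}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Error Bound for\\ Cluster-Structured Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trans-GLMC estimates a sparse generalized linear model by three
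successive Lasso fits: on all informative sources, on the cluster that
contains the target, and on the target alone. Yin et al.\ (2026) bound
its error by applying an earlier transfer-learning theorem to the first
two fits and analyzing the third separately. We derive the same bound
from one deterministic oracle inequality, applied three times. The only
results we quote in the proof are Bernstein's inequality and the covering
number of a sphere. The oracle inequality also shows that each fit is
sparse. This lets us handle the reuse of the target sample in a few
lines, with a target sample size of only order $\log p$. We make explicit
four conditions that the original proof uses without stating, and we show
by example that the bound is false if any one of them is dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to estimate a high-dimensional regression from a small
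target sample is to pool it with related sources and then correct the
pooled fit on the target. When some sources are much closer to the target
than others, the correction can be made in stages. Every stage solves the
same kind of problem, a Lasso with an offset, so one may hope to analyze
a single stage and iterate.

The two-stage scheme was studied by \citet{bastani2021} and
\citet{li2022}, and for generalized linear models (GLMs) with several
sources by \citet{tian2023}, whose estimator is called Trans-GLM. Later
work treats covariate shift \citep{he2024} and sequentially arriving
tasks \citep{guo2026}. \citet{yin2026} insert a within-cluster stage and
call the result Trans-GLMC. Their main theorem is an $\ell_2$-error bound
for this estimator, and theirs is the only proof of it that we know. It
covers the first two stages by quoting the Trans-GLM theorem. The third
stage is then analyzed using a score bound of Negahban et al., the
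restricted strong convexity theorem of \citet{loh2015}, a case analysis,
and a rescaling argument.

One point needs care in any proof. The error $u$ of the second stage must
be small on the target design $X^{(0)}$, which has $n_0$ rows. Step~7 of
the original proof asserts that $\|X^{(0)}u\|^2/n_0\lesssim\|u\|^2$. This
is true for a fixed vector, but $u$ is computed from $X^{(0)}$. Nor does
it hold uniformly over sparse vectors, because the theorem allows $n_0$
to be far below the sparsity $s$. For a related two-stage estimator,
\citet[Theorem~2]{he2024} assume $n_0\gtrsim s\log p$.

We give a self-contained proof that treats the three stages alike. It
rests on one inequality: up to a constant, a Lasso step does as well as
any competing step in terms of error plus $\lambda$ times the square root
of the support size. Taking the thresholded population step as the
competitor gives the rate, with no case analysis or rescaling. The bound
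on the support size shows that the first two fits barely move when the
target sample is replaced by its distribution, which settles the
dependence described above. The curvature bound that we need comes from a
scalar inequality and a net, so no restricted strong convexity theorem or
earlier transfer-learning result is used.

The ingredients have precedents. Oracle inequalities and support bounds
for the Lasso appear in \citet{bickel2009}, and testing the optimality
condition against an arbitrary competitor is as in
\citet{koltchinskii2011}. The net over sparse vectors follows
\citet{baraniuk2008}, and the splitting into blocks follows
\citet{candes2006}. Restricting to observations with a bounded linear
predictor is the device of \citet{negahban2012} and \citet{loh2015}. The
replacement of the target sample is a stability argument in the sense of
\citet{bousquet2002}. It is closest to the leave-one-out analysis of
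\citet{javanmard2018}, who also exploit the sparsity of the Lasso.

Section~\ref{sec:method} defines the model and the estimator.
Section~\ref{sec:theory} states the bound and explains how its hypotheses
relate to the original ones, and Section~\ref{sec:discussion} closes the
paper. The supplement contains the lemmas and all proofs.

\section{Cluster-Structured Transfer Learning}\label{sec:method}

\subsection{Notation and problem setup}

We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of
nonzero entries, and $\wedge$, $\vee$ for minimum and maximum. The norm
$\|\cdot\|_1$ of a matrix is its largest absolute column sum. For a
probability measure $P$, $Pf$ denotes $\int f\,dP$.

The target is indexed by $k=0$. A known set $\cA$ indexes the informative
sources, and a known subset $\cC\subseteq\cA$ indexes those in the
target's cluster. Population $k$ supplies $n_k$ independent copies of
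$(x,y)\in\R^p\times\R$, $p\ge2$, independently of the other populations.
The conditional density of $y$ is
\[
\rho(y;\phi)\exp\bigl\{[\,y\,x^\top\beta^{(k)}-\psi(x^\top\beta^{(k)})\,]/\phi\bigr\},
\]
with a fixed dispersion $\phi$. Let
\[
s=\|\bz\|_0,\qquad
d=\max_{k\in\cA}\|\beta^{(k)}-\bz\|_1,\qquad
d_\cC=\max_{k\in\cC}\|\beta^{(k)}-\bz\|_1,
\]
and let $n_\cA$ and $n_\cC$ be the total sample sizes of $\cA$ and $\cC$.

\subsection{Trans-GLMC}

Let $P_1,P_2,P_3$ be the empirical distributions of the pooled samples
from $\{0\}\cup\cA$, $\{0\}\cup\cC$ and $\{0\}$. These samples are
nested, with sizes $N_1=n_\cA+n_0$, $N_2=n_\cC+n_0$ and $N_3=n_0$. Put
$L_P(b)=P\{\psi(x^\top b)-y\,x^\top b\}$ and $L_j=L_{P_j}$. Trans-GLMC is
the recursion
\begin{equation}\label{eq:alg}
b_0=0,\qquad
b_j\in\mathop{\arg\min}_b\ \bigl\{L_j(b)+\lambda_j\|b-b_{j-1}\|_1\bigr\},
\quad j=1,2,3,
\end{equation}
with output $\widehat\beta^{(0)}_{TGLMC}=b_3$. Stage $j$ aims at the
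population aggregate $\theta_j$, defined by $\E\nabla L_j(\theta_j)=0$.
In the notation of \citet{yin2026},
$(\theta_1,\theta_2,\theta_3)=(\beta^\cA,\beta^\cC,\bz)$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

The first four assumptions are those of \citet{yin2026}.

\begin{assumption}[Convexity]\label{as:1}
The derivative $\psi''$ is continuous and positive on $\R$.
\end{assumption}

\begin{assumption}[Design]\label{as:2}
In each population and for each unit vector $u$, the variable $x^\top u$
is centered and $\kappa_u$-sub-Gaussian, with variance at least
$\kappa_l>0$.
\end{assumption}

\begin{assumption}[Upper curvature]\label{as:3}
Either (i) $\psi''\le\kappa_\psi$ on $\R$, or (ii) almost surely in each
population $k$, $\|x\|_\infty\le U$ and
$\psi''(x^\top\beta^{(k)}+z)\le\kappa_\psi$ for all $|z|\le V$. Here
$\kappa_\psi,U,V$ are positive constants.
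\end{assumption}

\begin{assumption}[Covariance shift]\label{as:4}
With $x$ drawn from population $k$, let
\[
H_k(b)=\E\int_0^1\psi''\bigl(x^\top\bz+t\,x^\top(b-\bz)\bigr)\,xx^\top dt,
\qquad
\widetilde\Sigma=\sum_{k\in\{0\}\cup\cA}\frac{n_k}{N_1}H_k(\theta_1).
\]
There is a constant $M$ with
$\|\widetilde\Sigma^{-1}H_k(\beta^{(k)})\|_1\le M$ for all
$k\in\{0\}\cup\cA$.
\end{assumption}

The original proof also relies on the following conditions, which its
theorem does not list.

\begin{assumption}[Tacit conditions]\label{as:5}
For a constant $B$ and a sufficiently small constant $c_0$:
\begin{enumerate}
\item[(a)] $\log n_0\le B\log p$;
\item[(b)] $\|\bz\|\le B$, or else $\inf\psi''>0$;
\item[(c)] $\|\theta_2-\bz\|_1\le Md_\cC$;
\item[(d)] if Assumption~\ref{as:3}(i) fails, then
$s\sqrt{\log p/N_1}+d\le c_0V/U$.
\end{enumerate}
\end{assumption}

They enter \citet[Section~S.3.2]{yin2026} as follows. Part~(a) gives the
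probability $1-n_0^{-1}$ in Step~4. Part~(b) keeps the curvature constant
in Step~6 away from zero. Part~(c) is asserted before Step~1, with $M=1$;
it holds whenever Assumption~\ref{as:4} holds with $\cC$ in place of
$\cA$. Part~(d) is what allows Step~5 to bound $\psi''$ at the fitted
values. Proposition~\ref{prop:nec} shows that none of the four can be
omitted.

\subsection{Estimation error bound}

The following is Theorem~4.1 of \citet{yin2026}, with
Assumption~\ref{as:5} written out.

\begin{theorem}[$\ell_2$-error of Trans-GLMC]\label{thm:rate}
Let Assumptions~\ref{as:1}--\ref{as:5} hold and let $d\lesssim U^{-1}V$.
If $d\ll\sqrt{n_0/\log p}$, $n_0\gtrsim\log p$,
$n_\cA\wedge n_\cC\gtrsim s\log p$ and
$\lambda_j\asymp\sqrt{\log p/N_j}$, then with probability at least
$1-n_0^{-1}$ every choice of minimizers in \eqref{eq:alg} satisfies
\begin{equation}\label{eq:rate}
\|b_3-\bz\|\lesssim
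\Bigl(\frac{s\log p}{n_\cA+n_0}\Bigr)^{1/2}
+\Bigl\{\Bigl(\frac{\log p}{n_\cC+n_0}\Bigr)^{1/4}d^{1/2}\wedge d\Bigr\}
+\Bigl\{\Bigl(\frac{\log p}{n_0}\Bigr)^{1/4}d_\cC^{1/2}\wedge d_\cC\Bigr\}.
\end{equation}
\end{theorem}

The order conditions have their usual meaning. The penalties satisfy
$A\le\lambda_j\sqrt{N_j/\log p}\le A'$ with $A\ge1$ large enough. The
sample sizes satisfy $n_0\ge C_0(1\vee d^2)\log p$ and
$n_\cC\ge C_0s\log p$ with $C_0$ large enough. As in Theorems~S.2.2 and
S.2.3 of \citet{yin2026}, $d$ is bounded in both cases of
Assumption~\ref{as:3}. The constants $C_0$ and $c_0$, those implied by
$\lesssim$, and the generic constants $c,C$ below depend only on $\psi$,
$\phi$, $\kappa_u$, $\kappa_l$, $\kappa_\psi$, $U$, $V$, $M$, $B$, $A'$
and the bound on $d$.

If $\cC=\cA$ and $\lambda_2=\lambda_1$, then $b_2=b_1$ is an admissible
choice and $b_3$ is the Trans-GLM estimator. Under these assumptions the
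Trans-GLM rate, an input to the original proof, is therefore a
consequence of ours.

\subsection{Necessity of the tacit conditions}

Read literally, without Assumption~\ref{as:5}, the original statement is
false.

\begin{proposition}[No part of Assumption~\ref{as:5} can be
dropped]\label{prop:nec}
For each of (a)--(d) there is a sequence of models, with $\psi$ and the
constants in the assumptions fixed, that satisfies all other hypotheses
of Theorem~\ref{thm:rate} and violates its conclusion, whatever the
constant in \eqref{eq:rate}.
\end{proposition}

The proposition is not used in the proof of the theorem.

\section{Discussion}\label{sec:discussion}

The rate \eqref{eq:rate} is the total cost of thresholding the three
population steps $\theta_1$, $\theta_2-\theta_1$ and $\bz-\theta_2$ at
the levels $\lambda_1,\lambda_2,\lambda_3$. Reusing the target sample
costs only a constant factor. Like the original theorem, our result takes
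$\cA$ and $\cC$ as known, and we have not revisited their detection.

Assumption~\ref{as:5}(d) is void for linear and logistic regression. For
Poisson regression it asks that $N_1\gtrsim s^2\log p$. Our
counterexample for (d) uses a different exponential family, and we do not
know whether the Poisson model itself needs this condition.

\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section{Lemmas}\label{sec:lemmas}

We first record two consequences of the assumptions. The equation
$\E\nabla L_1(\theta_1)=0$ can be written as
$\widetilde\Sigma(\theta_1-\bz)
=\sum_k(n_k/N_1)H_k(\beta^{(k)})(\beta^{(k)}-\bz)$, so
\begin{equation}\label{eq:theta}
\|\theta_1-\bz\|_1\le Md.
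\end{equation}
Next, with $\eta=x^\top\beta^{(k)}$, the noise
$\varepsilon=y-\psi'(\eta)$ satisfies
\[
\log\E(e^{t\varepsilon}\mid x)
=\{\psi(\eta+\phi t)-\psi(\eta)-\phi t\psi'(\eta)\}/\phi
\le\phi\kappa_\psi t^2/2 .
\]
This holds for all $t$ in case~(i) of Assumption~\ref{as:3}, and for
$|t|\le V/\phi$ in case~(ii), where $x$ is bounded. In both cases the
coordinates of $\varepsilon x$ have bounded sub-exponential norm.

From now until Step~4 of Section~\ref{sec:mainproof} we assume case~(i).
Define the norm
\[
\|v\|_P=\bigl\{\|v\|^2+P(x^\top v)^2\bigr\}^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:smooth}
|\ip{\nabla L_P(a)-\nabla L_P(a')}{v}|\le\kappa_\psi\|a-a'\|_P\|v\|_P .
\end{equation}
Let $P_j'$ be $P_j$ with the point mass at each target observation
replaced by the law of that observation. Thus $P_j'$ depends only on the
source data and has the same expectation as $P_j$. In the three lemmas,
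$P$ is $P_j$ or $P_j'$, and
$(L,\theta,\lambda,N)=(L_P,\theta_j,\lambda_j,N_j)$.

\begin{lemma}[Concentration]\label{lem:conc}
Fix $u\in\R^p$, and fix $b$ within Euclidean distance $1$ of one of
$\theta_1,\theta_2,\theta_3$. Each of the following holds with
probability at least $1-1/(20n_0)$:
\begin{gather}
\|\nabla L(b)-\E\nabla L(b)\|_\infty\le\lambda/2,\label{eq:score}\\
\|u\|_P\lesssim\|u\|,\label{eq:fixed}\\
\|v\|_P\lesssim\bigl(\|v\|\wedge P|x^\top v|\bigr)+\lambda\|v\|_1
\quad\text{for all }v\in\R^p.\label{eq:unif}
\end{gather}
\end{lemma}

Call $P$ \emph{regular} if \eqref{eq:score}--\eqref{eq:unif} hold with
$b=u=\theta$. Then $\|\nabla L(\theta)\|_\infty\le\lambda/2$. In
particular $L(b)\ge L(\theta)-\lambda\|b-\theta\|_1/2$, so the penalized
problems below have minimizers. The next two lemmas are deterministic,
and in both $c$ is a sufficiently small constant.

\begin{lemma}[Curvature]\label{lem:curv}
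Let $P$ be regular, $\|a-\theta\|_P\le1$ and $0\le r\le c$. If
\[
\ip{\nabla L(a+v)-\nabla L(a)}{v}\le r\|v\|_P
\qquad\text{and}\qquad
\lambda\|v\|_1\le c\|v\|_P,
\]
then $\|v\|_P\lesssim r$.
\end{lemma}

\begin{lemma}[One Lasso step]\label{lem:step}
Let $P$ be regular, let $b,\delta\in\R^p$ be arbitrary, and let $\hd$
minimize $L(b+\cdot)+\lambda\|\cdot\|_1$. If
$r:=\|b+\delta-\theta\|_P+\lambda\|\delta\|_0^{1/2}\le c$, then
\[
\|b+\hd-\theta\|_P+\lambda\|\hd\|_0^{1/2}\lesssim r
\qquad\text{and}\qquad
\lambda\|\hd-\delta\|_1\lesssim r^2 .
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

We quote two textbook facts \citep[Sections~2.8 and 4.2]{vershynin2018}.
The first is Bernstein's inequality: if $Z_1,\dots,Z_N$ are independent
and $\E e^{|Z_i|/\sigma}\le2$, then
\[
\P\Bigl(\Bigl|N^{-1}\sum_i(Z_i-\E Z_i)\Bigr|>t\Bigr)\le2e^{-cNt^2/\sigma^2},
\qquad 0<t\le\sigma .
\]
The second is that for $0<\epsilon<1$ the unit sphere of $\R^m$ has an
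$\epsilon$-net with at most $(3/\epsilon)^m$ points.

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
Each $Pf$ is an average of $N$ independent terms, some of which are
constant if $P=P_j'$. The gradient of the loss of one observation is
$\{\psi'(x^\top b)-\psi'(x^\top\beta^{(k)})\}x-\varepsilon x$. Its
coordinates have bounded sub-exponential norm, because $\psi'$ is
Lipschitz and $\|b-\beta^{(k)}\|\lesssim1$. Bernstein's inequality with
$t=C\sqrt{\log p/N}$, a union bound over the coordinates, and
Assumption~\ref{as:5}(a) give \eqref{eq:score} once $A\ge2C$.

For a unit vector $u$ we have $\E(x^\top u)^4\lesssim1$, and by
H\"older's inequality
$\E|x^\top u|\ge\kappa_l^{3/2}\{\E(x^\top u)^4\}^{-1/2}$. So by
Bernstein's inequality there are constants $0<c_1\le C_1$ such that
\begin{equation}\label{eq:point}
P|x^\top u|\ge c_1\quad\text{and}\quad\|u\|_P\le C_1
\end{equation}
with probability at least $1-4e^{-cN}$. This proves \eqref{eq:fixed}.

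Let $\epsilon=c_1/(4C_1)$ and $m=\lfloor c_2N/\log p\rfloor\ge1$. Take an
$\epsilon$-net of the unit sphere in each coordinate subspace of
dimension $m\wedge p$. For a small constant $c_2$ there are at most
$(3p/\epsilon)^m\le e^{cN/2}$ points in all. Hence \eqref{eq:point} holds
at all of them with probability at least $1-4e^{-cN/2}\ge1-1/(20n_0)$.
Both $\|v\|_P$ and $P|x^\top v|\le\|v\|_P$ are seminorms, so
approximation by the nets gives, whenever $\|v\|_0\le m$,
\[
\|v\|_P\le2C_1\|v\|,\qquad
P|x^\top v|\ge(c_1-2C_1\epsilon)\|v\|=c_1\|v\|/2 .
\]
Split a general $v$ into blocks $v_0,v_1,\dots$ of $m$ coordinates, in
decreasing order of magnitude. Then
$\|v_{i+1}\|\le\|v_i\|_1/\sqrt m$, so
$\|v-v_0\|_P\lesssim\lambda\|v\|_1$. Also $\|v_0\|_P\lesssim\|v\|$ and
$\|v_0\|_P\lesssim P|x^\top v_0|\le P|x^\top v|+\|v-v_0\|_P$. Together
these give \eqref{eq:unif}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}

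\begin{proof}
Put $z=x^\top a$, $t=x^\top v$ and $q=\{\psi'(z+t)-\psi'(z)\}t\ge0$, so
that $Pq\le r\|v\|_P$. If $|z|\le T$, then
$q\ge(t^2\wedge|t|)\min_{[-T-1,T+1]}\psi''$. Hence for all $z$ and $t$,
\[
|t|\le C_T(\sqrt q+q)+|zt|/T .
\]
Integrating this and inserting it in \eqref{eq:unif} gives
\[
\|v\|_P\le CC_T\sqrt{r\|v\|_P}
+C\bigl(C_T\,r+\|a\|_P/T+c\bigr)\|v\|_P .
\]
If $\|\bz\|\le B$, then $\|a\|_P\le1+\|\theta\|_P\lesssim1$ by
\eqref{eq:fixed}, and we take $T$ to be a large constant. If
$\inf\psi''>0$, we take $T=\infty$. In either case the second summand is
at most $\|v\|_P/2$ when $c$ is small, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $a=b+\delta$ and $v=\hd-\delta$, and let $S$ be the support of
$\delta$. Since $-\nabla L(a+v)$ is a subgradient of $\lambda\|\cdot\|_1$
at $\hd$,
\[
\ip{\nabla L(a+v)}{v}\le\lambda(\|\delta\|_1-\|\hd\|_1)
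\le2\lambda\|v_S\|_1-\lambda\|v\|_1\le2r\|v\|-\lambda\|v\|_1 .
\]
By regularity and \eqref{eq:smooth},
$-\ip{\nabla L(a)}{v}\le\lambda\|v\|_1/2+\kappa_\psi r\|v\|_P$. The sum
of the two inequalities is
\[
\ip{\nabla L(a+v)-\nabla L(a)}{v}+\tfrac12\lambda\|v\|_1
\le(2+\kappa_\psi)\,r\|v\|_P .
\]
Both terms on the left are nonnegative, so Lemma~\ref{lem:curv} gives
$\|v\|_P\lesssim r$. Hence $\lambda\|v\|_1\lesssim r^2$ and
$\|b+\hd-\theta\|_P\lesssim r$.

Finally, let $m=\|\hd\|_0$ and test the same subgradient against
$\operatorname{sign}(\hd)$. By regularity, \eqref{eq:smooth} and
\eqref{eq:unif},
\[
\lambda m=-\ip{\nabla L(b+\hd)}{\operatorname{sign}(\hd)}
\le\tfrac12\lambda m+Cr(\sqrt m+\lambda m).
\]
When $Cr\le1/4$ this gives $\lambda\sqrt m\le4Cr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:mainproof}

\begin{proof}
Suppose that $P_1,P_2,P_3,P_1',P_2'$ are regular. Set $\theta_0=0$ and
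\[
u_j=b_j-\theta_j,\qquad \hd_j=b_j-b_{j-1},\qquad g_j=\theta_j-\theta_{j-1}.
\]
Let $(s_1,s_2,s_3)=(s,0,0)$, $(h_1,h_2,h_3)=(d,d,d_\cC)$ and
\[
R_j=\sum_{i\le j}\bigl\{\lambda_i\sqrt{s_i}+(\sqrt{\lambda_ih_i}\wedge h_i)\bigr\}.
\]
Since $\lambda_1\lesssim\lambda_2\lesssim\lambda_3$, it suffices to show
that $\|u_3\|\lesssim R_3$. A large $C_0$ makes $\lambda_j$,
$\lambda_jd$, $s\lambda_2^2$ and $R_3$ as small as we need.

\medskip\noindent\emph{Step 1: The recursion.}
By \eqref{eq:theta} and Assumption~\ref{as:5}(c), $g_j$ has $\ell_1$ norm
at most $2Mh_j$ outside a set of $s_j$ coordinates. Let $\delta_j$ keep
only the entries of $g_j$ that exceed $\lambda_j$ in magnitude. Then
\[
\lambda_j^2\|\delta_j\|_0+\|\delta_j-g_j\|^2
=\sum_{l}(g_{jl}^2\wedge\lambda_j^2)\lesssim R_j^2,
\qquad
\|\delta_j-g_j\|_1\lesssim s_j\lambda_j+h_j ,
\]
and so $\|\delta_j-g_j\|_{P_j}\lesssim R_j$ by \eqref{eq:unif}. Apply
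Lemma~\ref{lem:step} with $b=b_{j-1}$ and $\delta=\delta_j$, for which
$b+\delta-\theta_j=u_{j-1}+\delta_j-g_j$. It shows that
\begin{equation}\label{eq:rec}
\|u_{j-1}\|_{P_j}\lesssim R_j
\quad\Longrightarrow\quad
\|u_j\|_{P_j}+\lambda_j\|\hd_j\|_0^{1/2}\lesssim R_j,
\quad
\|u_j-u_{j-1}\|_1\lesssim s\lambda_1+d .
\end{equation}
The last bound uses $u_j-u_{j-1}=\hd_j-g_j$ and
$R_j^2/\lambda_j\lesssim s\lambda_1+d$.

The premise of \eqref{eq:rec} holds for $j=1$ because $u_0=0$. It then
holds for $j=2$, because \eqref{eq:unif} gives
$\|u_1\|_{P_2}\lesssim R_1+\lambda_2(s\lambda_1+d)\lesssim R_2$. It
remains to verify it for $j=3$.

\medskip\noindent\emph{Step 2: Averaging out the target sample.}
Run the first two stages with $L_j'=L_{P_j'}$ in place of $L_j$, choosing
the minimizers of least Euclidean norm, and mark the results with primes.
Step~1 applies unchanged and gives
$\|u_j'\|+\lambda_j\|\hd_j'\|_0^{1/2}\lesssim R_2$ for $j=1,2$. These
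vectors depend only on the sources, so we may condition on the sources
and apply Lemma~\ref{lem:conc} to $P_3$. Let $w_j=n_0/N_j$. Since
$P_j-P_j'=w_j(P_3-P_3')$, we obtain
\begin{equation}\label{eq:cond}
\|u_2'\|_{P_3}\lesssim R_2,\qquad
\|\nabla L_j(b_j')-\nabla L_j'(b_j')\|_\infty
\le w_j\lambda_3/2\lesssim\sqrt{w_j}\,\lambda_j\quad(j=1,2).
\end{equation}
We claim that $D_j=b_j'-b_j$ satisfies
\begin{equation}\label{eq:stab}
\|D_{j-1}\|_{P_j}\lesssim\sqrt{w_j}\,R_2,\qquad j=1,2,3.
\end{equation}
This is trivial for $j=1$. Assume it for some $j\le2$, and let
$v=\hd_j'-\hd_j=D_j-D_{j-1}$. The two support bounds give
$\lambda_j\|v\|_1\lesssim R_2\|v\|$. Monotonicity of the subdifferential
of $\|\cdot\|_1$ gives
$\ip{\nabla L_j'(b_j')}{v}\le\ip{\nabla L_j(b_j)}{v}$. Therefore, by
\eqref{eq:smooth} and \eqref{eq:cond},
\begin{align*}
\ip{\nabla L_j(b_j+v)-\nabla L_j(b_j)}{v}
&\le\ip{\nabla L_j(b_j'-D_{j-1})-\nabla L_j'(b_j')}{v}\\
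&\lesssim\|D_{j-1}\|_{P_j}\|v\|_{P_j}+\sqrt{w_j}\,\lambda_j\|v\|_1
\lesssim\sqrt{w_j}\,R_2\|v\|_{P_j}.
\end{align*}
Lemma~\ref{lem:curv} with $a=b_j$ gives
$\|v\|_{P_j}\lesssim\sqrt{w_j}R_2$, and so
$\|D_j\|_{P_j}\lesssim\sqrt{w_j}R_2$. Because the samples are nested,
\[
N_{j+1}\|D_j\|_{P_{j+1}}^2\le N_j\|D_j\|_{P_j}^2\lesssim n_0R_2^2,
\]
which is \eqref{eq:stab} for $j+1$.

\medskip\noindent\emph{Step 3: Conclusion in case (i).}
Since $w_3=1$, we have
$\|u_2\|_{P_3}\le\|u_2'\|_{P_3}+\|D_2\|_{P_3}\lesssim R_2$. Now
\eqref{eq:rec} gives $\|u_3\|\lesssim R_3$. We have used fifteen events
from Lemma~\ref{lem:conc} for regularity and three in \eqref{eq:cond},
and none depends on the choice of $b_1,b_2,b_3$. The failure probability
is at most $18/(20n_0)$.

\medskip\noindent\emph{Step 4: Reduction of case (ii) to case (i).}
Choose $\widetilde\psi$ with $\widetilde\psi''=\psi''\wedge\kappa_\psi$,
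and replace each response by
$\widetilde y=\widetilde\psi'(x^\top\beta^{(k)})+\varepsilon$. The
functions $\psi(t)-yt$ and $\widetilde\psi(t)-\widetilde yt$ have the
same derivative for $|t-x^\top\beta^{(k)}|\le V$. So by
Assumption~\ref{as:5}(d), the modified and original losses differ by
constants on the ball $\{b:\|b-\bz\|_1\le V/(2U)\}$, and this ball
contains every $\theta_j$ in its interior.

The argument above uses the responses only through the tail bound on
$\varepsilon x$ and the equations $\E\nabla L_j(\theta_j)=0$. Both are
preserved, so Steps~1--3 apply to the modified problem. By
\eqref{eq:rec}, all its iterates satisfy
$\|b_j-\bz\|_1\le C(s\lambda_1+d)<V/(2U)$. If two convex functions differ
by a constant on a ball, and one attains its minimum and does so only in
the interior of that ball, then they have the same minimizers. Applying
this for $j=1,2,3$ in turn shows that the two problems have the same
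iterates.
\end{proof}

\begin{remark}[On the bound on $d$]
In case~(i), the condition $d\lesssim U^{-1}V$ serves only to keep the
$\beta^{(k)}$ and $\theta_j$ within a bounded Euclidean distance of
$\bz$. When that is known separately, the proof allows any
$d\ll\sqrt{n_0/\log p}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:nec}}

\begin{proof}
In examples (a), (b) and (d) we take $\cA=\cC=\{1\}$ and
$\beta^{(1)}=\bz$. Then $L_1=L_2$, and only the first term of
\eqref{eq:rate} is nonzero. A \emph{flat} vector is the indicator of a
set of coordinates, scaled to unit Euclidean norm.

\medskip\noindent\emph{Example (a).}
Take the Gaussian linear model with standard Gaussian covariates, $p=2$,
$\bz=(1,0)^\top$ and $n_1=n_0\to\infty$. Since
$\|\nabla L_3(b_3)\|_\infty\le\lambda_3$, the estimator $b_3$ is within
$Cn_0^{-1/2}$ of the target least-squares estimator with probability
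tending to one. By asymptotic normality, $\|b_3-\bz\|$ exceeds any fixed
multiple of $n_0^{-1/2}$ with probability bounded away from zero.

\medskip\noindent\emph{Example (b).}
Take the logistic model with standard Gaussian covariates. Let $\bz$ have
$s\to\infty$ entries equal to one, $p=s^2$, and
$n_0=n_1=\lceil s^{3/2}\log p\rceil$. The losses are nonnegative,
$L_1(0)=\log2$ and $L_3\le2L_2$. Comparing each stage with a zero step
gives $\lambda_j\|b_j-b_{j-1}\|_1\le2\log2$, so
$\|b_3\|_1\lesssim s^{3/4}$. Hence
$\|b_3-\bz\|\ge(s-Cs^{3/4})/\sqrt s\to\infty$, whereas the right side of
\eqref{eq:rate} tends to zero.

\medskip\noindent\emph{Example (c).}
This example uses the fact that pooling under covariate shift can inflate
$\ell_1$ distances \citep{li2022,he2024}. Let $f_0,\dots,f_J$ be flat
vectors on disjoint blocks of sizes $1,64,\dots,64^J$, and let $p$ be the
total size. Put
\[
G=I-\tfrac12\sum_{i<J}f_{i+1}f_i^\top,\qquad H=G^\top G,\qquad
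\vartheta=\sum_{i\le J}2^{-i}f_i .
\]
The eigenvalues of $H$ lie in $[1/4,9/4]$. Moreover
$\|H\|_1\le5\cdot17/16$ and $H\vartheta=G^\top f_0=f_0$. Take Gaussian
linear models with Gaussian covariates, $\cC=\{1,2\}$, $\cA=\{1,2,3\}$,
and the covariances and coefficients
\[
\Sigma^{(0)}=\Sigma^{(3)}=I,\quad
\Sigma^{(1)},\Sigma^{(2)}=H\pm\tfrac18f_0f_0^\top,\quad
\bz=0,\quad\beta^{(1)},\beta^{(2)}=\pm8f_0,\quad\beta^{(3)}=40f_0 .
\]
Let $n_0=64^J/2$, $n_1=n_2=n$ and $n_3=n^2$.

Fix $J$ and let $n\to\infty$. Then $\widetilde\Sigma\to I$, so
Assumption~\ref{as:4} holds with $M=6$. Since
$\|\nabla L_2(b_2)\|_\infty\le\lambda_2\to0$, we have
$b_2\to H^{-1}f_0=\vartheta$ in probability. A least-squares Lasso whose
design has $n_0$ rows and a joint density almost surely has a unique
solution for every response, with at most $n_0$ nonzero entries
\citep[Section~2]{tibshirani2013}. The third stage therefore leaves at
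least half of the last block unchanged, and
$\|b_3-\bz\|\ge2^{-J}/\sqrt2-o_P(1)$. The right side of \eqref{eq:rate}
is $O(J^{1/4}2^{-3J/2})+o(1)$. Now let $J\to\infty$, with $n$ growing
fast enough.

\medskip\noindent\emph{Example (d).}
We first build an exponential family whose mean function resembles a
staircase. Let $\nu_0=0$ and $\nu_{\pm i}=\pm4^{i^4}$ for $i\ge1$. Let
$\chi$ be the even function with $\chi(0)=0$ and slope $4i-2$ on
$[\nu_{i-1},\nu_i]$. Define $\psi$ by requiring that
$\pi_t(y)=\exp\{ty-\chi(y)-\psi(t)\}$ be a probability mass function on
$\{\nu_i\}$. Then $\psi$ is even and smooth, and $\psi''>0$. For
$|t-4i|\le1$ we have
\begin{equation}\label{eq:stair}
\pi_t(y)\le e^{-|y-\nu_i|},\qquad\text{and hence}\qquad
\psi''(t)\le\sum_y(y-\nu_i)^2e^{-|y-\nu_i|}\lesssim1 .
\end{equation}

Let $m\to\infty$, $n_0=2^{m^4}$, $s=n_0^6$, $p=s^2$ and
$n_1=\lceil ms\log p\rceil$. Note that $\nu_m=n_0^2$. Let $f,g$ be flat
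vectors on disjoint blocks of sizes $s$ and $m^2$, and let $\bz=f/m$. An
\emph{ordinary} covariate is
\[
x=(I-ff^\top-gg^\top)\zeta+\zeta'f+\zeta''g,
\]
where $\zeta'$, $\zeta''$ and the entries of $\zeta$ are independent
random signs. All source covariates are ordinary. A target covariate is
ordinary with probability $1-1/n_0$. Otherwise it is $\pm x_*$ with a
random sign, where $x_*=4m^2f+4mg$.

Assumption~\ref{as:2} holds because $\|x_*\|^2\lesssim\log n_0$. Since
$x^\top\bz\in\{\pm1/m,\pm4m\}$, Assumption~\ref{as:3}(ii) holds with
$U=4$ and $V=1/2$. By \eqref{eq:stair}, $\psi''(4m)\le e^{-n_0^2/3}$ for
large $m$. Hence $\|H_k(\bz)-\psi''(0)I\|_1\to0$ for $k=0,1$, which gives
Assumption~\ref{as:4}.

The number of rows $\pm x_*$ is $O_P(1)$, and it is positive with
probability tending to $1-e^{-1}$. With probability tending to one their
responses are $\pm\nu_m$. They thus contribute
$O_P(n_0^2/N_1)=o_P(\lambda_1)$ to $\|\nabla L_1(0)\|_\infty$. An
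ordinary row has $\|\E(xy)\|_\infty=\psi'(1/m)/\sqrt s=o(\lambda_1)$. By
Bernstein's inequality,
$\|\nabla L_1(0)\|_\infty<\lambda_1\wedge\lambda_2$ with probability
tending to one, and then $b_1=b_2=0$.

In that event $b_3$ minimizes
$F(b)=-\sum_{i\le n_0}\log\pi_{x_i^\top b}(y_i)+n_0\lambda_3\|b\|_1$,
where the sum is over the target sample and all terms are nonnegative.
Since $x^\top g=\pm1$ on ordinary rows and $x_*^\top g=4m$, we have
$F(b_3)\le F(g)=O_P(n_0)$. Hence $\|b_3\|_1=O_P(n_0)$ and
$m^2f^\top b_3=o_P(1)$. If $x_*^\top b_3\le4m-3$, a single row
$\pm(x_*,\nu_m)$ would contribute at least
$\nu_m-\nu_{m-1}\ge n_0^2/2$ to $F(b_3)$. So with probability bounded
away from zero, $x_*^\top b_3>4m-3$ and
$\|b_3-\bz\|\ge g^\top b_3\ge1/2$. The right side of \eqref{eq:rate} is
at most $m^{-1/2}$.
\end{proof}

\end{document}
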